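# ON THE LIMIT OF THE SIGNED KIEFER-WOLFOWITZ PROCESS WITH GEOMETRIC STEPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The signed Kiefer-Wolfowitz (SKW) process searches for the maximum of a response curve by paired comparisons. If its steps shrink geometrically with ratio $\lambda$, it converges to a random point $X_\infty$. We study the distribution of this point and what it reveals about the experiment.

We assume a fixed number of comparisons per step. We also assume that the step probabilities are bounded away from zero and converge, with summable errors, to a Lipschitz function $p(x)$ of the position. Let $H$ denote entropy. The following hold for all $\lambda$ outside a set of Hausdorff dimension zero that does not depend on $p$.

The distribution of $X_\infty$ is equivalent to Lebesgue measure where $H(p(x))>\log(1/\lambda)$ and is singular elsewhere. Both parts can be present even for normal observations on a parabola.

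When $H(p(X_\infty))<\log(1/\lambda)$, the single number $X_\infty$ almost surely determines every step taken, by a rule that uses no knowledge of $p$. When the opposite strict inequality holds, the conditional distribution of the steps given $X_\infty$ has no atoms.

## CHAPTER 1. INTRODUCTION AND REVIEW OF LITERATURE

### 1.1 Introduction

Let $Y(x)$ be a response observed at a level $x$ chosen by the experimenter. At step $n$ of the SKW process, $r$ independent pairs $Y(X_n-c_n)$, $Y(X_n+c_n)$ are compared. If $\delta_n$ is the mean of the signs of the $r$ differences, then

$$X_{n+1}=X_n-a_nc_n^{-1}\delta_n .$$

Johnson [8] studied this modification of the Kiefer-Wolfowitz process [10], which he credits to Wilde [20]. He obtained a normal limit for gains with $\sum a_n=\infty$. The only earlier study he found was a simulation by Springer [19] with geometric gains. Johnson set that case aside, having shown that summable gains can leave a permanent bias.

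We ask what takes the place of the normal limit in that case. If

$$a_nc_n^{-1}=s\lambda^{n-1},\qquad 0<\lambda<1, \tag{1.1}$$

then $X_n$ converges to a random variable $X_\infty$. Does $X_\infty$ have a density? Can the course of the experiment be read from it?

One balance governs both questions. A step taken near $x$ produces entropy $H(p(x))$, and it narrows the range of possible limits by the factor $\lambda$. Comparisons made near the maximum are close to fair, while those made on a steep slope are nearly certain. The sign of $H(p(x))-\log(1/\lambda)$ can therefore change within the range of a single experiment.

### 1.2 Summary of Literature

For independent, identically distributed signs, the distribution of $\sum\pm\lambda^n$ is a Bernoulli convolution. Jessen and Wintner [7] proved that it is either singular or absolutely continuous. Erdős [4] found singular examples with fair signs and $\lambda>1/2$, and Solomyak [18] proved absolute continuity for almost every such $\lambda$. Peres and Solomyak [12] treated biased signs.

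Using work of Hochman [6], Shmerkin [13] proved absolute continuity above the entropy threshold outside a zero-dimensional set of ratios. Integrability of the density was obtained in [16] and, with the sharp exponent, in [14]. The recent preprints [21, 22] treat rational and algebraic ratios. Alves and Bahsoun [1] prove differentiability in the bias when the measure is tested against smooth functions. For Gibbs measures, including stationary measures with place-dependent weights, absolute continuity is proved in [2] under a transversality condition.

Recovery of the digits from their sum has been studied for stationary sequences. Under exponential separation, the dimension formulas of Feng and Hu [5] and Jordan and Rapaport [9] imply that an ergodic sequence of entropy below $\log(1/\lambda)$ is determined by its sum, outside a null set depending on its law. See also Simon and Xiao [17]. Bárány, Simon and Śpiewak [3] obtain a stronger injectivity, assuming transversality and that the whole coding space has dimension less than one.

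These results do not apply to the SKW process. Its steps have limiting frequencies $p(X_\infty)$, so their bias depends on their own sum. In the simplest example their law is singular with respect to every stationary law (Chapter 5). A statement valid almost everywhere for each fixed bias $\pi$ says nothing on the curve $\pi=p(x)$.

We use two theorems from [13] and [14], stated in Section 2.3, and we borrow four devices:

- the splitting of a convolution into two factors, from [13, 16];
- the zero-one argument of Mauldin and Simon [11];
- the test for failure of integrability, from [12];
- the application of Shmerkin's theorem to reweighted blocks, from [9].

### 1.3 Summary of Results

All results assume Definition (2.1). Let $W$ be the set where $H(p(x))>\log(1/\lambda)$.

Chapter 2 shows that the limit distribution is singular off $W$, for every ratio but one. It defines the *regular* ratios, whose complement has dimension zero. It also finds the local dimension of the distribution for these ratios and for all but finitely many rational ones.

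Chapter 3 shows, for regular ratios, that the densities for independent steps above the threshold are analytic and positive functions of the bias at almost every point. This allows us to evaluate them on the curve $\pi=p(x)$. We obtain a positive density on $W$ and its local integrability threshold.

Chapter 4 shows, again for regular ratios, that almost surely no sequence of entropy below $\log(1/\lambda)$ other than the true one has sum $X_\infty$. The recovery theorem follows. Chapter 5 gives two examples.

## CHAPTER 2. THE GEOMETRIC SKW PROCESS

### 2.1 Definition of the Process

Choose the origin and unit so that $X_1=0$ and $s=1$ in (1.1). The variable $Z_n=-\delta_n$ lies in a set $D$ of $m\ge2$ equally spaced points running from $-1$ to $1$. Here $m=r+1$ without ties and $m=2r+1$ with ties. Put

$$\chi=\log(1/\lambda),\qquad b=(1-\lambda)^{-1},\qquad I=[-b,b].$$

**Definition (2.1):** Let $X_1=0$ and $X_{n+1}=X_n+\lambda^{n-1}Z_n$, where

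$$P(Z_n=d\mid Z_1,\dots,Z_{n-1})=p_{n,d}(X_n),\qquad d\in D .$$

We call $\{X_n\}$ a *geometric SKW process* if there are positive constants $\eta,L$ and probability vectors $p(x)$ such that, on $I$,

i. $p_{n,d}(x)\ge\eta$;

ii. $|p_d(x)-p_d(y)|\le L|x-y|$ and $\sum_n\sup_{x,d}|p_{n,d}(x)-p_d(x)|\le L$.

When $c_n\equiv c$, it suffices that the possible outcomes of one comparison have positive probabilities that are Lipschitz in $x$.

We call $Z=(Z_1,Z_2,\dots)$ the *record*, and we write $\mu$ for the distribution of $X_\infty=\sum\lambda^{n-1}Z_n$. For a probability vector $\pi$ and $1<q<\infty$, let

$$H(\pi)=-\sum\pi_d\log\pi_d,\qquad H_q(\pi)=-\frac1{q-1}\log\sum\pi_d^q .$$

Then $H_q\uparrow H$ as $q\downarrow1$. For positive $\pi$ we have $H_q(\pi)<H(\pi)$ unless $\pi$ is uniform. Put

$$W=\{x\in I:H(p(x))>\chi\}.$$

Let $\nu_\pi$ be the distribution of $\sum\lambda^{n-1}Z_n$ when the $Z_n$ are independent with distribution $\pi$. For a word $w$ of length $n$, write

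$$x_w=\sum_{k\le n}\lambda^{k-1}w_k,\qquad I_w=x_w+\lambda^nI,\qquad \pi^w=\prod_{k\le n}\pi_{w_k}.$$

Let $P[w]$ be the probability that the record begins with $w$. On that event, $X_\infty$ and all $X_k$ with $k>n$ lie in $I_w$. If $\lambda\ge1/m$, the intervals $I_w$, $w\in D^n$, cover $I$ for each $n$.

Finally, $B(x,t)=[x-t,x+t]$, inequalities between vectors are coordinatewise, and $C$ denotes a constant that may change from line to line.

### 2.2 Comparison with Independent Steps

**Lemma (2.1):** There is a constant $K=K(\lambda,\eta,L)$ such that, for $x\in I$,

a. if $w\in D^n$ and $|x-x_w|\le4b\lambda^{n-1}$, then $K^{-1}\le P[w]/p(x)^w\le K$;

b. if $0<t\le1$, then $\mu(B(x,t))\le K\nu_{p(x)}(B(x,2t))$, and the same holds with the two measures exchanged.

**Proof:** Along $w$, the position before step $k$ is within $5b\lambda^{k-1}$ of $x$. Hence

$$|\log P[w]-\log p(x)^w|\le\eta^{-1}(L+5Lb^2),$$

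which gives (a). For (b), let $n$ be the least integer with $2b\lambda^n\le t$. If $w\in D^n$ and $I_w$ meets $B(x,t)$, then $I_w\subset B(x,2t)$ and (a) applies. Sum over these words. ∎

We shall often use the following consequence. If $p(x)\le e^\varepsilon\pi$ on a set $J\subset I$, then

$$P[w]\le Ke^{\varepsilon n}\pi^w\quad\text{for every } w\in D^n \text{ such that } I_w \text{ meets } J. \tag{2.1}$$

**Lemma (2.2):** Almost surely,

a. $-\log P[Z_1\dots Z_n]=nH(p(X_\infty))+U_n+O(1)$, where $U_n=o(n)$, and $\liminf U_n=-\infty$ if $p(X_\infty)$ is not uniform;

b. for every $\ell$, each $w\in D^\ell$ has frequency $p(X_\infty)^w$ among the successive disjoint $\ell$-blocks of $Z$.

**Proof:** Let

$$U_n=\sum_{k\le n}\{-\log p_{k,Z_k}(X_k)-H(p_k(X_k))\}.$$

The expansion in (a) holds because $\sum_k|H(p_k(X_k))-H(p(X_\infty))|$ is bounded, by (i) and (ii).

The sequence $U_n$ is a martingale with bounded increments, so $U_n=o(n)$. Such a martingale has lower limit $-\infty$ almost surely on the event that the sum of its conditional variances diverges. These variances have a positive limit when $p(X_\infty)$ is not uniform.

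For (b), the conditional probability that the next block equals $w$ tends to $p(X_\infty)^w$. Apply the strong law for bounded martingale differences. ∎

### 2.3 Regular Ratios

Call a polynomial *admissible* if it is nonzero and has integer coefficients of modulus at most $2(m-1)$.

**Definition (2.2):** The ratio $\lambda$ is *regular* if it satisfies the following three conditions.

**R1.** There is a $C$ such that, for infinitely many $n$, every admissible $F$ of degree less than $n$ has $|F(\lambda)|\ge e^{-Cn}$.

**R2.** There is an $\alpha>0$ with the following property. If integers $e_k$, not all zero, satisfy $|e_k|\le m-1$ and $\sum e_k\lambda^{k-1}=0$, then at least $\alpha n$ of $e_1,\dots,e_n$ are nonzero for all large $n$.

**R3.** For each $k\ge1$ there are $\gamma>0$ and $C$ such that $\sum_{i\ge0}\sin^2(\lambda^{ki}\xi)\ge\gamma\log|\xi|-C$ for all $\xi\ne0$.

Condition R1 fails at $\lambda=1/m$. It holds for every rational whose denominator $N$, in lowest terms, exceeds $2(m-1)$. Such a number is not a root of an admissible $F$, so $|F(\lambda)|\ge N^{-n}$.

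We now state the two results that we quote. Put $S_q(\nu,t)=\sum_{i\in\mathbb Z}\nu([it,(i+1)t))^q$.

**Theorem (Shmerkin [14]; stated as Theorem 3.1 in [15]):** Let $\nu$ be the distribution of $\sum_{i\ge0}\rho^iR_i$, where $0<\rho<1$ and the $R_i$ are independent with a common finitely supported distribution $\pi$. Suppose that, for some $C$ and infinitely many $n$, distinct strings of $n$ values give partial sums at least $e^{-Cn}$ apart. Then for each $q>1$, as $t\to0$,

$$S_q(\nu,t)\le t^{(q-1)\Delta-o(1)},\qquad \Delta=\min\{1,H_q(\pi)/\log(1/\rho)\}.$$

We shall take $\rho=\lambda^\ell$ and values $x_d$, where each letter of the $\ell$-block $d$ ranges over one of the sets $D$, $D-D$ or $\{0\}$. Two distinct strings then have sums differing by $2F(\lambda)/(m-1)$ with $F$ admissible. Thus R1 supplies the separation.

**Theorem (Erdős and Kahane; Proposition 2.3 of [13]):** For $\rho$ outside a set of Hausdorff dimension zero, every nondegenerate sum of the above form satisfies $|\hat\nu(\xi)|\le C|\xi|^{-\gamma}$ for some $C,\gamma>0$. No separation is required.

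**Lemma (2.3):** The ratios that are not regular form a set of Hausdorff dimension zero.

**Proof:** For R3, apply the last theorem with $\rho=\lambda^k$ and values $\pm1$ of probabilities $1/3,2/3$. Each factor of $|\hat\nu|^2$ has the form $1-\frac89\sin^2t$, which is at least $\exp(-3\sin^2t)$. Take the union of the exceptional sets over $k$.

For R1 and R2, restrict $\lambda$ to $[\lambda_0,\lambda_1]\subset(0,1)$. The admissible polynomials with $F(0)\ne0$ satisfy $|F(0)|\ge1$ and are uniformly bounded on each disc about $0$ of radius less than one. By Jensen's formula they have at most $N$ zeros $z_i$ in $|z|<(1+\lambda_1)/2$, with $N$ independent of $F$. Dividing by the Blaschke product for this disc and applying Harnack's inequality gives

$$|F(\lambda)|\ge C^{-1}\prod_i|\lambda-z_i|.$$

So $\{\lambda:|F(\lambda)|\le t\}$ is covered by $N$ intervals of length $Ct^{1/N}$.

Suppose that $\mathcal F_n$ is a family of at most $e^{un}$ such polynomials. It follows that the set of $\lambda$ for which $\min_{\mathcal F_n}|F(\lambda)|\le Ce^{-vn}$ infinitely often has dimension at most $Nu/v$.

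If R1 fails, divide the offending polynomials by powers of $z$ to make $F(0)\ne0$. This multiplies their values by at most $\lambda_0^{-n}$. The bound applies with $u=\log(4m)$ and arbitrarily large $v$.

If R2 fails, then for each $\alpha$ take an offending sequence, delete its leading zeros, and truncate it. For infinitely many $n$ this gives a polynomial of degree less than $n$, with at most $2\alpha n$ nonzero coefficients, such that $|F(\lambda)|\le C\lambda_1^n$. The bound applies with $v=\log(1/\lambda_1)$, and $u\to0$ as $\alpha\to0$. ∎

### 2.4 The Singular Part and the Local Dimension

**Theorem (2.1):** Let $\{X_n\}$ be a geometric SKW process.

a. The distribution $\mu$ has no atoms. If $\lambda\ne1/m$, its restriction to $I\setminus W$ is singular.

b. If R1 holds, then for $\mu$-almost every $x$,

$$\lim_{t\to0}\frac{\log\mu(B(x,t))}{\log t}=\min\{1,H(p(x))/\chi\}.$$

**Proof:** (a) Each $\nu_{p(x)}$ is continuous, by Lévy's theorem on infinite convolutions. Lemma (2.1b) then gives $\mu(\{x\})=0$. Next,

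$$\mu(B(X_\infty,2b\lambda^n))\ge P[Z_1\dots Z_n]. \tag{2.2}$$

On the event $X_\infty\notin W$, Lemma (2.2a) gives $\limsup\lambda^{-n}P[Z_1\dots Z_n]=\infty$. In the case $H(p(X_\infty))=\chi$ this uses $\chi\ne\log m$, which ensures that $p(X_\infty)$ is not uniform. The points at which $\mu$ has infinite upper density form a Lebesgue null set, so (a) follows.

(b) By (2.2) and Lemma (2.2a), the upper limit is at most $H(p(x))/\chi$. It is at most $1$ almost everywhere for any measure on the line.

For the lower limit, fix $x_0\in I$, $q>1$ and $\varepsilon>0$, and put $\pi=p(x_0)$. Let $J$ be a relatively open interval about $x_0$ on which $p\le e^\varepsilon\pi$, and let $\mu_J$ be the restriction of $\mu$ to $J$. By (2.1),

$$\mu_J(B(y,\lambda^n))\le Ke^{\varepsilon n}\nu_\pi(B(y,(1+2b)\lambda^n))$$

for all $y$. Consequently

$$\int\mu_J(B(x,\lambda^n))^{q-1}d\mu_J(x)\le CS_q(\mu_J,\lambda^n)\le Ce^{q\varepsilon n}S_q(\nu_\pi,\lambda^n). \tag{2.3}$$

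Shmerkin's theorem, Markov's inequality and the Borel-Cantelli lemma show that, $\mu$-almost everywhere on $J$, the lower limit is at least

$$\min\{1,H_q(\pi)/\chi\}-\frac{q\varepsilon}{(q-1)\chi}.$$

Take $q$ near $1$, and then $\varepsilon$ and $J$ small. This bound is then within any prescribed error of the asserted value throughout $J$. Finitely many such intervals cover $I$. ∎

## CHAPTER 3. THE ABSOLUTELY CONTINUOUS PART

Throughout this chapter $\lambda$ is regular and $\lambda>1/m$. For smaller ratios $W$ is empty.

### 3.1 Two Lemmas

Let $\phi_j$ be the uniform density on $[-\lambda^j,\lambda^j]$, and put $\kappa_j=\phi_j*\phi_j$, so that

$$\kappa_j(x)=(2\lambda^j-|x|)_+/(4\lambda^{2j}).$$

We identify a probability vector with its first $m-1$ coordinates.

**Lemma (3.1):** Let $\pi_0$ be a positive probability vector with $H_q(\pi_0)>\chi$. There are a closed cube $Q$ centered at $\pi_0$ and constants $C,\beta>0$ such that

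$$\|\nu_\pi*(\kappa_j-\kappa_{j-1})\|_q\le Ce^{-\beta j},\qquad \pi\in Q,\ j\ge1 .$$

**Proof:** Choose $k$ with $(k-1)H_q(\pi_0)>k\chi$. Write $\nu_\pi=\nu'_\pi*\nu''_\pi$, where $\nu''_\pi$ is the distribution of $\sum_{i\ge0}\lambda^{ki}Z_{ki+1}$ and $\nu'_\pi$ is that of the remaining terms. The function to be estimated is

$$[\nu''_\pi*(\phi_j-\phi_{j-1})]*[\nu'_\pi*(\phi_j+\phi_{j-1})]. \tag{3.1}$$

Let $\eta_0$ be half the least entry of $\pi_0$. If all entries of $\pi$ are at least $\eta_0$, then

$$\Big|\sum_d\pi_de^{idt}\Big|^2\le1-4\eta_0^2\sin^2\frac t{m-1}.$$

By R3, $|\hat\nu''_\pi(\xi)|\le C|\xi|^{-\gamma}$ uniformly in these $\pi$, for some $\gamma\in(0,1]$. Also

$$|\hat\phi_j(\xi)-\hat\phi_{j-1}(\xi)|\le C\min(1,\lambda^j|\xi|)\le C(\lambda^j|\xi|)^\gamma.$$

Convolution with the first bracket of (3.1) therefore has norm at most $C\lambda^{\gamma j}$ on $L^2$. Its norm on $L^1$ and on $L^\infty$ is at most $2$. By the Riesz-Thorin theorem, its norm on $L^q$ is at most $Ce^{-3\beta j}$ for some $\beta>0$.

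Choose $Q$ so small that its members have entries at least $\eta_0$ and satisfy $\pi\le e^\beta\pi_0$. Comparing the probabilities of words of length $j$, as in (2.3), gives

$$S_q(\nu'_\pi,\lambda^j)\le Ce^{q\beta j}S_q(\nu'_{\pi_0},\lambda^j).$$

Shmerkin's theorem applies to $\nu'_{\pi_0}$ with $\rho=\lambda^k$, and $\Delta=1$ by the choice of $k$. Hence

$$\|\nu'_\pi*\phi_j\|_q^q\le C\lambda^{-(q-1)j}S_q(\nu'_\pi,\lambda^j)\le Ce^{2q\beta j}.$$

The second bracket of (3.1) thus has $L^q$ norm at most $Ce^{2\beta j}$. ∎

**Lemma (3.2):** Let $Q$ be a closed cube in $\mathbb R^k$ and let $R>1$. There are a complex neighborhood $\Omega$ of $Q$ and a probability measure $\omega$ on $Q$ such that every polynomial $F$, of any degree $N$, satisfies

$$\sup_\Omega|F|\le\big(2(N+1)R^N\big)^k\int_Q|F|\,d\omega .$$

**Proof:** Take $Q=[-1,1]^k$. Let $\omega$ be the product of arcsine distributions, and let $\Omega$ be the product of the open ellipses with foci $\pm1$ and sum of semiaxes $R$. Expand $F$ in products of Chebyshev polynomials. There are at most $(N+1)^k$ terms. Each coefficient has modulus at most $2^k\int|F|\,d\omega$, and each product is bounded by $R^{kN}$ on $\Omega$. ∎

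### 3.2 Dependence of the Density on the Bias

Let $\mathcal U$ be the open set of positive probability vectors with $H(\pi)>\chi$.

**Theorem (3.1):** Let $\lambda>1/m$ be regular. The measures $\nu_\pi$, $\pi\in\mathcal U$, have densities $g(\pi,\cdot)$ such that, for all $x\in I$ outside a single Lebesgue null set,

a. $\nu_\pi*\kappa_j(x)\to g(\pi,x)$ for every $\pi\in\mathcal U$, and $g(\cdot,x)$ is real analytic on $\mathcal U$;

b. $g(\pi,x)>0$ for every $\pi\in\mathcal U$.

Moreover, each $\pi_0\in\mathcal U$ with $H_q(\pi_0)>\chi$ has a neighborhood $Q$ such that

$$G_Q=\sup_{j\ge0}\ \sup_{\pi\in Q}\ \nu_\pi*\kappa_j\ \in L^q. \tag{3.2}$$

**Proof:** Every $\pi_0\in\mathcal U$ has $H_q(\pi_0)>\chi$ for some $q>1$. For any such $q$, take $Q$ and $\beta$ from Lemma (3.1), with $Q\subset\mathcal U$ and $\beta\le\chi$. Define

$$u_j(\pi,x)=\sum_{w\in D^{3j}}\pi^w\kappa_j(x-x_w).$$

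This is a polynomial in $\pi$ of degree at most $3j$, and it vanishes for $|x|>b+2$. Since $\kappa_j$ has Lipschitz constant $\lambda^{-2j}/4$,

$$|u_j(\pi,x)-\nu_\pi*\kappa_j(x)|\le b\lambda^j. \tag{3.3}$$

Thus $\|u_j(\pi,\cdot)-u_{j-1}(\pi,\cdot)\|_q\le Ce^{-\beta j}$ on $Q$.

Choose $R>1$ with $R^{3(m-1)}<e^\beta$. Lemma (3.2) and Minkowski's integral inequality give

$$\sum_{j\ge1}\Big\|\sup_{z\in\Omega}|u_j(z,\cdot)-u_{j-1}(z,\cdot)|\Big\|_q\le C\sum_{j\ge1}j^{m-1}R^{3(m-1)j}e^{-\beta j}<\infty .$$

For almost every $x$, therefore, $u_j(\cdot,x)$ converges uniformly on $\Omega$ to an analytic function $g(\cdot,x)$. For fixed $\pi\in Q$ the convergence also holds in $L^q$, so $g(\pi,\cdot)$ is a density of $\nu_\pi$. The same series and (3.3) give (3.2). Countably many of these cubes cover $\mathcal U$ by their interiors, which proves (a).

For (b), condition on the first $n$ independent steps. For each $w\in D^n$ this gives

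$$g(\pi,x_w+\lambda^ny)\ge\lambda^{-n}\pi^wg(\pi,y).$$

Outside one null set of $y$, this holds for all rational $\pi\in\mathcal U$, and hence by continuity for all $\pi\in\mathcal U$.

For a closed cube $Q\subset\mathcal U$, let $N_Q$ be the set of $x\in I$ at which $\min_Qg(\cdot,x)=0$. Up to a null set, $y\in I$ and $x_w+\lambda^ny\in N_Q$ imply $y\in N_Q$. Thus

$$|N_Q|/|I|\ge|N_Q\cap I_w|/|I_w|.$$

If $|N_Q|>0$, let $I_w$ shrink to a Lebesgue density point of $N_Q$. It follows that $N_Q$ has full measure in $I$.

In that case divide $Q$ into $2^{m-1}$ equal cubes. For one of them the corresponding set has positive measure, and so full measure. Repeating this gives nested cubes that shrink to a point $\pi_*$. By continuity, $g(\pi_*,x)=0$ for almost every $x\in I$, which is impossible for a density. Hence every $N_Q$ is null, and (b) follows by a countable covering. ∎

### 3.3 The Density of the Limit

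**Theorem (3.2):** Let $\{X_n\}$ be a geometric SKW process with regular ratio $\lambda>1/m$.

a. The absolutely continuous part of $\mu$ is its restriction to $W$. Its density $f$ satisfies

$$0<(4K)^{-1}g(p(x),x)\le f(x)\le4K\,g(p(x),x)$$

for Lebesgue almost every $x\in W$.

b. Let $x_0\in I$ and $1<q<\infty$. If $H_q(p(x_0))>\chi$, then $\mu$ has an $L^q$ density on some neighborhood of $x_0$. If $H_q(p(x_0))<\chi$, it has an $L^q$ density on no neighborhood of $x_0$.

**Proof:** The kernel $\kappa_j$ is at least $\lambda^{-j}/4$ on $B(0,\lambda^j)$. It is at most $\lambda^{-j}/2$ and vanishes outside $B(0,2\lambda^j)$. For $x\in I$ and large $j$, Lemma (2.1b) therefore gives

$$\lambda^{-j}\mu(B(x,\lambda^j/2))\le4K\,\nu_{p(x)}*\kappa_j(x)\le2K^2\lambda^{-j}\mu(B(x,4\lambda^j)). \tag{3.4}$$

Let $Q$ be as in (3.2), and let $J\subset I$ be an interval with $p(J)\subset Q$. The left side of (3.4) is the density of a measure that tends weakly to $\mu$, and on $J$ it is at most $4KG_Q$. Since $\mu$ has no atoms,

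$$\mu(dx)\le4KG_Q(x)\,dx\quad\text{on } J. \tag{3.5}$$

This proves the first half of (b), and also absolute continuity on $W$. The bounds in (a) follow from (3.4), Lebesgue's differentiation theorem and Theorem (3.1). The rest of $\mu$ is singular by Theorem (2.1).

Now put $\pi=p(x_0)$ and suppose that $H_q(\pi)<\chi$. Suppose also that $\mu$ has a density $f$ on a neighborhood $J$ of $x_0$. Given $\varepsilon>0$, choose a word $v$ with $x_0\in I_v\subset J$. Take it so long that $p_k\ge e^{-\varepsilon}\pi$ on $I_v$ for all later steps $k$.

For $w\in D^n$, let $f_{vw}$ be the conditional density of $X_\infty$ given that the record begins with $vw$. Then $f\ge\sum_wP[vw]f_{vw}$, and Hölder's inequality gives $\int f_{vw}^q\ge|I_{vw}|^{1-q}$. Hence

$$\int_Jf^q\ge\sum_wP[vw]^q|I_{vw}|^{1-q}\ge C^{-1}\exp\{n[(q-1)(\chi-H_q(\pi))-q\varepsilon]\}.$$

For small $\varepsilon$ this tends to infinity. ∎

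At a boundary point of $W$ relative to $I$, we have $H_q<H=\chi$ for every $q>1$. The density $f$ therefore belongs to no $L^q$ with $q>1$ near such a point.

## CHAPTER 4. RECOVERY OF THE RECORD

### 4.1 Expansions of Low Entropy

An *expansion* of $x$ is a sequence $v$ in $D$ with $\sum\lambda^{k-1}v_k=x$. A point may have many expansions. We shall single out the record by the following form of block entropy.

**Definition (4.1):** The *entropy* $h(v)$ of a sequence is the infimum of the numbers $h>0$ with the following property. For every $\varepsilon>0$ there are $\ell>1/\varepsilon$ and $T\subset D^\ell$, with $|T|\le e^{\ell h}$, such that the successive disjoint $\ell$-blocks of $v$ that lie outside $T$ have upper frequency less than $\varepsilon$.

**Lemma (4.1):** Almost surely $h(Z)\le H(p(X_\infty))$.

**Proof:** For $h>H(p(X_\infty))$, take $T=\{w\in D^\ell:p(X_\infty)^w\ge e^{-\ell h}\}$. Then $|T|\le e^{\ell h}$. By the weak law, $\sum_{w\in T}p(X_\infty)^w\to1$ as $\ell\to\infty$. Apply Lemma (2.2b). ∎

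**Lemma (4.2):** Assume R1. Let $V$ be a function on $(D-D)^\ell$ with $0\le V\le1$ and $\sum V\le\lambda^{-\ell}$. Extend $V$ to words of length $n=k\ell$ by multiplying over blocks. Then, as $k\to\infty$,

$$\sum_{d\in(D-D)^n,\ |x_d|\le2b\lambda^n}V(d)\le e^{o(k)}.$$

**Proof:** We may assume that $V_0=\sum V>0$. Let $\nu$ be the distribution in Shmerkin's theorem with $\rho=\lambda^\ell$ and values $x_d$ of probabilities $V(d)/V_0$. The terms after the first $k$ blocks have a sum of modulus at most $2b\lambda^n$. The sum in the lemma is therefore at most

$$V_0^k\,\nu(B(0,4b\lambda^n))\le CV_0^kS_q(\nu,\lambda^n)^{1/q}\le e^{o(k)}\max\Big\{V_0\lambda^{\ell(1-1/q)},\ \Big(\sum V^q\Big)^{1/q}\Big\}^k .$$

Both entries in the maximum are at most $\lambda^{-\ell/q}$. Since $q$ may be taken arbitrarily large, the lemma follows. ∎

**Theorem (4.1):** Let $\{X_n\}$ be a geometric SKW process whose ratio satisfies R1 and R2. Almost surely, every expansion $v\ne Z$ of $X_\infty$ has $h(v)\ge\chi$.

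**Proof:** Fix a rational $h\in(0,\chi)$. Choose $\tau>1$ with $\tau(1-\eta)\le1$ and $\tau e^h<1/\lambda$. With $\alpha$ as in R2, choose $\varepsilon>0$ such that

$$m^\varepsilon\le\tau^{\alpha/3},\qquad 2^\varepsilon\tau e^h\le1/\lambda .$$

Fix $\ell>1/\varepsilon$ and $T\subset D^\ell$ with $|T|\le e^{\ell h}$. For $n=k\ell$, call $w\in D^n$ *ambiguous* if some $v\in D^n$ satisfies all of the following:

1. at most $\varepsilon k$ blocks of $v$ lie outside $T$;
2. $v$ differs from $w$ in at least $\alpha n$ places;
3. $|x_w-x_v|\le2b\lambda^n$.

Suppose that $X_\infty$ has an expansion $v\ne Z$ with $h(v)<h$. Then, for some such pair $(\ell,T)$, the word $Z_1\dots Z_{k\ell}$ is ambiguous for all large $k$. Here condition 2 comes from R2, applied to the integers $(m-1)(Z_i-v_i)/2$. There are only countably many triples $(h,\ell,T)$, so it suffices to show that this event has probability zero for each.

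Fix $x_0\in I$ and put $\pi=p(x_0)$. Let $u=1$ on $T$ and $u=m^{-\ell}$ on the rest of $D^\ell$. Write $N(d)$ for the number of nonzero letters of $d$, and define

$$V(d)=\tau^{N(d)}\sum_{w,v\in D^\ell,\ w-v=d}\pi^wu(v). \tag{4.1}$$

We check the hypotheses of Lemma (4.2). If $d_i\ne0$, the requirement $w_i-d_i\in D$ excludes one of the values $w_i=\pm1$. That value has probability at least $\eta$ under $\pi$. Hence

$$V(d)\le(\tau(1-\eta))^{N(d)}\le1 .$$

Also, since $\varepsilon\ell>1$,

$$\sum_dV(d)\le\tau^\ell\sum_vu(v)\le\tau^\ell(e^{\ell h}+1)\le(2^\varepsilon\tau e^h)^\ell\le\lambda^{-\ell}.$$

Formula (4.1) remains true for words of length $n$ when $u$ and $V$ are multiplied over blocks. If $v$ makes $w$ ambiguous, then

$$\tau^{N(w-v)}u(v)\ge\tau^{\alpha n}m^{-\varepsilon n}\ge\tau^{2\alpha n/3}.$$

Lemma (4.2) now gives

$$\sum_{w\ \mathrm{ambiguous}}\pi^w\le\tau^{-2\alpha n/3}\sum_{|x_d|\le2b\lambda^n}V(d)\le\tau^{-2\alpha n/3}e^{o(n)}.$$

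Let $J$ be a neighborhood of $x_0$ in $I$ on which $p\le\tau^{\alpha/3}\pi$. By (2.1),

$$P(X_\infty\in J,\ Z_1\dots Z_n\text{ is ambiguous})\le K\tau^{-\alpha n/3}e^{o(n)}.$$

This is summable, and finitely many such $J$ cover $I$. The Borel-Cantelli lemma completes the proof. ∎

### 4.2 The Threshold for Recovery

**Theorem (4.2):** Let $\{X_n\}$ be a geometric SKW process with regular ratio.

a. Almost surely on the event $H(p(X_\infty))<\chi$, the number $X_\infty$ has exactly one expansion of entropy less than $\chi$, and that expansion is the record.

b. For $\mu$-almost every $x\in W$, the conditional distribution of the record given $X_\infty=x$ has no atoms.

**Proof:** Part (a) follows from Lemma (4.1) and Theorem (4.1).

For (b), fix $x_0\in W$ and put $\pi=p(x_0)$. Choose $q>1$ and $\varepsilon>0$ with

$$q\varepsilon<(q-1)(H_q(\pi)-\chi).$$

Take a neighborhood $Q\subset\mathcal U$ of $\pi$ as in (3.2). Let $J$ be an interval about $x_0$ in $I$ such that $p\in Q$ and $p\le e^\varepsilon\pi$ on a relative neighborhood of its closure. For large $n$, every $I_w$ with $w\in D^n$ that meets $J$ lies in this neighborhood.

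Condition on such a word $w$. The process $\lambda^{-n}(X_{n+k}-x_w)$, $k\ge1$, satisfies Definition (2.1) with the same $\eta$ and $L$. Its limiting probabilities $p(x_w+\lambda^ny)$ lie in $Q$ for all $y\in I$. By (3.5), its limit has a density bounded by $4KG_Q$. The conditional density $f_w$ of $X_\infty$ therefore satisfies

$$\int f_w^q\le C\lambda^{-(q-1)n},$$

with $C$ independent of $n$ and $w$.

For $x\in J$, the conditional probability of $w$ is $P(w\mid x)=P[w]f_w(x)/f(x)$. It is zero if $I_w$ misses $J$. By (2.1),

$$\int_Jf(x)^q\sum_{w\in D^n}P(w\mid x)^q\,dx\le C\exp\{n[q\varepsilon-(q-1)(H_q(\pi)-\chi)]\}\to0 .$$

For every $n$, the inner sum is at least the $q$-th power of the largest atom of the conditional distribution. That atom is therefore zero for $\mu$-almost every $x\in J$. Countably many such intervals cover $W$. ∎

The rule in (a) uses only $\lambda$ and $D$. In (b), every rule fails almost surely, even if the response distributions are known.

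## CHAPTER 5. TWO EXAMPLES

**Example 1:** Let $Y(x)\sim N(-A(x-\theta)^2,\sigma^2)$ with $A>0$. Take one pair per step, $c_n\equiv c$, and a regular ratio $\lambda>1/2$. The probability of a step to the right is

$$p_{+}(x)=\Phi\big(-2\sqrt2Ac(x-\theta)/\sigma\big).$$

Let $z_\lambda>0$ solve $H(\Phi(z),\Phi(-z))=\log(1/\lambda)$. Then

$$W=\Big\{x\in I:\ |x-\theta|<\frac{\sigma z_\lambda}{2\sqrt2Ac}\Big\}.$$

For $\lambda$ near $0.6$ and $0.9$, the values of $z_\lambda$ are about $0.81$ and $2.02$.

Every open subinterval of $I$ contains some $I_w$ and so has positive probability. Suppose that one of the points $\theta\pm\sigma z_\lambda/(2\sqrt2Ac)$ is interior to $I$. Then $\mu$ has both an absolutely continuous part and a singular continuous part. On the latter, $X_\infty$ determines the outcome of every comparison.

Now compare two values of $\sigma$. The two limit distributions are equivalent on the smaller of the two sets $W$, and they are mutually singular outside it. Indeed, between the two boundaries one distribution is singular and the other is absolutely continuous. Beyond both, the unique expansion of low entropy has different digit frequencies in the two models, by Lemma (2.2b).

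Finally, the law of the record is singular with respect to every stationary law. Let $S$ be the set of sequences whose sum $x$ is not of the form $x_w/(1-\lambda^n)$, $w\in D^n$, and whose digit frequencies equal $p(x)$. The record lies in $S$ almost surely. If a sequence and its $n$-th shift both lay in $S$, their sums would agree, because $p$ is one-to-one. This would give $x=x_w+\lambda^nx$, which is excluded. The preimages of $S$ under the shifts are thus disjoint, and every stationary law gives $S$ probability zero.

**Example 2:** Keep the same observations and condition (1.1), but let $\sum c_n<\infty$. This is the case when both $a_n$ and $c_n$ decrease geometrically. The step probabilities are $1/2+O(c_n)$ uniformly on $I$, so $p\equiv(1/2,1/2)$.

By Lemma (2.1a), $\mu$ lies between two constant multiples of the fair Bernoulli convolution. For $\lambda=(\sqrt5-1)/2$ it is singular by Erdős [4], although $W=I$. Some ratios must therefore be excluded from Theorem (3.2).

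## CHAPTER 6. SUMMARY AND SUGGESTIONS FOR FURTHER RESEARCH

### 6.1 Summary

For a geometric SKW process with regular ratio, the equation $H(p(x))=\log(1/\lambda)$ divides the range of the limit. Where the entropy is larger, the limit has a positive density and does not determine the record. Where it is smaller, the limit distribution is singular, with local dimension $H(p(x))/\log(1/\lambda)$, and the limit determines the record.

### 6.2 Suggestions for Further Research

We have not exhibited a particular regular ratio. For $\lambda=9/10$ and $m=2$, for example, we obtain Theorem (2.1) but not the density or recovery theorems. It would be useful to know whether the methods of [21, 22] give estimates that are uniform enough in the bias to replace Lemma (3.1).

Theorem (4.2) does not decide recovery where $H(p(x))=\chi$. This set has probability zero whenever it is countable, as in Example 1. We have also not treated widths $c_n$ that tend to zero too slowly for condition (ii) of Definition (2.1).

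## LIST OF REFERENCES

1. Alves, J. F. and W. Bahsoun. 2026. Linear response for skew-product maps with contracting fibres. arXiv:2602.02317.

2. Bárány, B., K. Simon, B. Solomyak and A. Śpiewak. 2022. Typical absolute continuity for classes of dynamically defined measures. Adv. Math. 399:108258.

3. Bárány, B., K. Simon and A. Śpiewak. 2024. Universal projection theorems with applications to multifractal analysis and the dimension of every ergodic measure on self-conformal sets simultaneously. arXiv:2412.03529.

4. Erdős, P. 1939. On a family of symmetric Bernoulli convolutions. Amer. J. Math. 61:974-976.

5. Feng, D.-J. and H. Hu. 2009. Dimension theory of iterated function systems. Comm. Pure Appl. Math. 62:1435-1500.

6. Hochman, M. 2014. On self-similar sets with overlaps and inverse theorems for entropy. Ann. of Math. 180:773-822.

7. Jessen, B. and A. Wintner. 1935. Distribution functions and the Riemann zeta function. Trans. Amer. Math. Soc. 38:48-88.

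8. Johnson, M. A. 1969. On the Kiefer-Wolfowitz process and some of its modifications. Institute of Statistics Mimeo Series No. 644, University of North Carolina.

9. Jordan, T. and A. Rapaport. 2021. Dimension of ergodic measures projected onto self-similar sets with overlaps. Proc. London Math. Soc. 122:191-206.

10. Kiefer, J. and J. Wolfowitz. 1952. Stochastic estimation of the maximum of a regression function. Ann. Math. Statist. 23:462-466.

11. Mauldin, R. D. and K. Simon. 1998. The equivalence of some Bernoulli convolutions to Lebesgue measure. Proc. Amer. Math. Soc. 126:2733-2736.

12. Peres, Y. and B. Solomyak. 1998. Self-similar measures and intersections of Cantor sets. Trans. Amer. Math. Soc. 350:4065-4087.

13. Shmerkin, P. 2014. On the exceptional set for absolute continuity of Bernoulli convolutions. Geom. Funct. Anal. 24:946-958.

14. Shmerkin, P. 2019. On Furstenberg's intersection conjecture, self-similar measures, and the $L^q$ norms of convolutions. Ann. of Math. 189:319-391.

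15. Shmerkin, P. 2019. $L^q$ dimensions of self-similar measures, and applications: a survey. arXiv:1907.07121.

16. Shmerkin, P. and B. Solomyak. 2016. Absolute continuity of self-similar measures, their projections and convolutions. Trans. Amer. Math. Soc. 368:5125-5151.

17. Simon, K. and J.-C. Xiao. 2026. Coding multiplicity in self-similar sets on the line. arXiv:2610.18392.

18. Solomyak, B. 1995. On the random series $\sum\pm\lambda^n$ (an Erdős problem). Ann. of Math. 142:611-625.

19. Springer, B. G. F. 1969. Numerical optimization in the presence of random variability. The single factor case. Biometrika 56:65-74. (Cited as described in [8].)

20. Wilde, D. J. 1964. Optimum seeking methods. Prentice-Hall, Englewood Cliffs, N. J.

21. Absolute continuity and sharp $L^r$ thresholds for rational Bernoulli convolutions. 2026. Preprint, arXiv:2612.33422.

22. Absolute continuity and sharp integrability thresholds for algebraic Bernoulli convolutions outside the Salem case. 2026. Preprint, arXiv:2612.39357.
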